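# Orienting the Strong Edges of a Gaussian Causal Model: Two Lower Bounds for Active Learning in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauser and Bühlmann (2014) showed that $\lceil\log_2\omega\rceil$ interventions with targets of arbitrary size identify a causal DAG whose essential graph has clique number $\omega$. This is optimal in the worst case, and all targets can be chosen at once. We ask how far the bound can be lowered if only the edges with partial correlation above $\varepsilon$ have to be oriented. We consider Gaussian models on $p$ variables, without hidden variables or estimation errors, whose covariance matrix has condition number at most $\kappa$. Experiments are performed in $r$ rounds. Let $\tau_n$ be the reciprocal of the Chebyshev polynomial of degree $n$, evaluated at $(\kappa+1)/(\kappa-1)$. Our first result is an exact threshold: a number of interventions independent of $p$ suffices if $\varepsilon>\tau_{2^r}$, and does not suffice if $\varepsilon<\tau_{2^r}$, even with randomization. Our second result is that for $\varepsilon<\tau_{2\cdot7^{r-1}}$, deterministic strategies need $\log_2p-O(r\log\log p)$ interventions in the worst case. Hence a deterministic strategy with at most a third of the critical number of rounds gains asymptotically nothing, in the worst case, by ignoring weak edges.

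**Keywords:** Active learning, causal inference, interventions, adaptivity, paving, superconcentrator

## 1 Introduction

Observational data determines a causal directed acyclic graph (DAG) up to its essential graph, and experiments are needed to orient the remaining edges. Hauser and Bühlmann (2014), proving a conjecture of Eberhardt (2008), determined how many: $\lceil\log_2\omega\rceil$ in the worst case, where $\omega$ is the size of the largest undirected clique. Their strategy OptUnb halves $\omega$ with every experiment. They also observed that its targets can be replaced by targets computed in advance. Waiting for the outcome of an experiment is therefore of no use in the worst case.

This bound counts every edge, however weak. Yet their simulations with Gaussian models show that estimation errors can outweigh limited identifiability, and an edge too weak to be detected is hardly worth an experiment. We therefore fix a resolution $\varepsilon$ and ask only for the orientation of the edges whose partial correlation exceeds $\varepsilon$ in absolute value.

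What can then be saved depends on the number of *rounds* in which the experiments are performed. Consider Gaussian models on $p$ variables with condition number at most $\kappa>1$, without hidden variables or estimation errors, and set

$$
\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau_n:=\frac{2\rho^n}{1+\rho^{2n}}. \tag{1}
$$

The number $1/\tau_n$ is the value of the Chebyshev polynomial of degree $n$ at $(\kappa+1)/(\kappa-1)$, familiar from the error bound for conjugate gradients. We prove two results on strategies with $r$ rounds and targets of arbitrary size.

1. The infimum of the resolutions attainable with a number of experiments independent of $p$ is exactly $\tau_{2^r}$ (Theorem 2). Randomization does not lower it (Corollary 2).
2. For resolutions below $\tau_{2\cdot7^{r-1}}$, deterministic strategies need $\log_2p-O(r\log\log p)$ experiments on suitable models with $\omega=p$ (Theorem 3). For fixed $r$, the bound of Hauser and Bühlmann then remains sharp, including its leading constant.

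Several refinements of that bound are known. Hu et al. (2014) showed that randomized strategies reach full identifiability with $O(\log\log p)$ experiments in expectation, and that this order is optimal. Shanmugam et al. (2015) treated targets of bounded size. The work closest to ours is that of Choo and Shiragur (2023), who introduced the trade-off between rounds and interventions and determined it for single-vertex targets. Their goal is full identifiability, for which the worst-case trade-off disappears when targets are unrestricted. Addanki et al. (2021) reduce the cost of a design by leaving a limited number of edges unresolved, regardless of their strength. Acharya et al. (2018) approximate the interventional distributions of discrete models on a given graph of bounded degree. None of these works gives a bound on the rounds needed for our learning goal.

Our main contribution consists of the two lower bound constructions. The matching upper bound in Theorem 2 is a short deduction from the paving theorem, that is, from the solution of the Kadison–Singer problem by Marcus et al. (2015). The first construction combines a Ramsey argument with Hadamard matrices. The second one encodes a switching network in a covariance matrix, in such a way that the unknown causal order sets the switches.

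Section 2 defines the model and the learning goal, and Section 3 collects the tools that we borrow. Section 4 contains the results, which Section 5 illustrates numerically. All proofs are given in the appendix.

## 2 Model

A **Gaussian causal model** is a pair $(D,\Sigma)$. Here $D$ is a DAG on $[p]=\{1,\dots,p\}$, and $\Sigma$ is a positive definite matrix such that the density $f$ of $X\sim\mathcal N(0,\Sigma)$ is Markov and faithful to $D$. Logarithms have base 2, and $\log^{(r)}$ is the $r$-fold iterated logarithm.

### 2.1 Causal Calculus

An intervention at a **target** $I\subset[p]$ produces the density

$$
\prod_{i\notin I}f(x_i\mid x_{\mathrm{pa}_D(i)})\prod_{i\in I}\tilde f_i(x_i), \tag{2}
$$

where the experimenter chooses the $\tilde f_i$. We write $D^{(I)}$ for $D$ without the arrows into $I$. Every family of targets $\mathcal I$ contains the observational target $\emptyset$, which we do not count as an experiment.

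The **$\mathcal I$-essential graph** $G=\mathcal E_{\mathcal I}(D)$ has the skeleton of $D$. An edge of $G$ is directed if all DAGs that are $\mathcal I$-Markov equivalent to $D$ agree on it. These DAGs are the **representatives** of $G$. The **chain components** of $G$ are the connected components of its undirected part.

**Theorem 1** (Hauser and Bühlmann, 2012).

(i) *Two DAGs $D_1,D_2$ are $\mathcal I$-Markov equivalent exactly when they agree in skeleton and v-structures, and $D_1^{(I)},D_2^{(I)}$ agree in skeleton for every $I\in\mathcal I$.*

(ii) *An $\mathcal I$-essential graph has no partially directed cycle and no induced subgraph $a\to b-c$. No target in $\mathcal I$ contains exactly one endpoint of an undirected edge.*

By (ii), all vertices of a chain component $T$ have the same parents in $G$, and these lie outside $T$. We denote this parent set by $\mathrm{pa}_G(T)$.

### 2.2 Active Learning in Rounds

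The **strength** of an arrow $a\to b$ of $D$ is

$$
\bigl|\operatorname{corr}(X_a,X_b\mid X_{\mathrm{pa}_D(b)\setminus\{a\}})\bigr|.
$$

Deleting an arrow of strength $s$ and refitting the model costs $-\frac12\ln(1-s^2)$ in Kullback–Leibler divergence. Strength therefore measures how visible the arrow is in data.

We work in the oracle case. A strategy initially knows $\Sigma$ and the observational essential graph. In each **round** it names a list of targets. It then receives their interventional densities and the essential graph for all targets used so far. It **succeeds at resolution $\varepsilon$** if every arrow of strength greater than $\varepsilon$ is directed in the final essential graph.

For $r\ge1$, $\kappa>1$ and $\varepsilon>0$, let $m_r(p,\kappa,\varepsilon)$ be the smallest $m$ with the following property: some deterministic strategy with at most $r$ rounds, and at most $m$ targets in total, succeeds at resolution $\varepsilon$ on every Gaussian causal model with $p$ vertices and

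$$
\operatorname{cond}(\Sigma):=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa .
$$

Strengths and essential graphs do not depend on units of measurement, so the condition number may be computed in the most favorable units. The result of Hauser and Bühlmann (2014) gives $m_r(p,\kappa,\varepsilon)\le\lceil\log p\rceil$ for all $r\ge1$.

## 3 Matrix and Graph Theoretic Background

For a positive definite matrix $M$ and disjoint index sets $B,S$, the **conditional covariance** is

$$
M_{B|S}:=M_{BB}-M_{BS}M_{SS}^{-1}M_{SB}.
$$

Conditioning can be done in stages: $(M_{T|P})_{B|S}=M_{B|P\cup S}$ for disjoint $B,S\subset T$. Since conditioning on more variables decreases a covariance matrix, we have

$$
\bigl((M^{-1})_{BB}\bigr)^{-1}\preceq M_{B|S}\preceq M_{BB}. \tag{3}
$$

In particular, the spectrum of $M_{B|S}$ lies in $[\lambda_{\min}(M),\lambda_{\max}(M)]$.

We write $M\cong M'$ if $M'$ arises from $M$ by relabeling the variables and multiplying them by nonzero constants. These operations commute with conditioning and preserve absolute correlations.

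We use the paving theorem in the following simultaneous form.

**Proposition 1** (Ravichandran and Srivastava, 2017, Theorem 1 with $k=2$). *Let $A_1,A_2$ be symmetric matrices on the same index set, with zero diagonal and operator norm at most 1, and let $0<\eta\le1$. The index set has a partition into at most $36/\eta^2$ classes such that $(A_j)_{BB}\preceq\eta\,\mathrm{Id}$ for every class $B$ and $j=1,2$.*

The **Hadamard matrix** $H_d$ is indexed by $\mathbb F_2^d$ and has entries $2^{-d/2}(-1)^{x\cdot z}$. It is symmetric and orthogonal. For $t\in\mathbb F_2^d$, orthogonality of characters shows that

$$
H_d\,\operatorname{diag}\bigl((-1)^{t\cdot z}\bigr)_{z}\,H_d\quad\text{is the permutation matrix of }x\mapsto x+t. \tag{4}
$$

This way of turning signs into a choice of coordinate is the one used by Bernstein and Vazirani (1997).

**Proposition 2** (Pippenger, 1982; superconcentrators of depth 2). *For every $N\ge1$ there is a graph with three layers $L_1,L_2,L_3$ and $O(N\log^2(2N))$ edges, all between consecutive layers, such that $|L_1|=|L_3|=N$ and the following holds. Any sets $B\subset L_1$ and $C\subset L_3$ of equal size are joined by $|B|$ vertex-disjoint paths, each with one vertex in every layer.*

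The usual definition also allows edges from $L_1$ to $L_3$. Subdividing them gives the form stated here.

## 4 Optimal Number of Rounds

To each chain component $T$ of an essential graph $G$ we attach the matrix $\Sigma_{T|\mathrm{pa}_G(T)}$. We call $G$ **$\kappa$-conditioned** if each of these matrices has its spectrum in $[1,\kappa]$ after a suitable rescaling of the variables. By (3), the observational essential graph is $\kappa$-conditioned whenever $\operatorname{cond}(\Sigma)\le\kappa$. The next lemma allows this quantity to play the role that the clique number plays for OptUnb.

**Lemma 1.** *Let $G=\mathcal E_{\mathcal I}(D)$ and $G'=\mathcal E_{\mathcal I'}(D)$, where $\mathcal I\subset\mathcal I'$.*

(i) *Every chain component $B$ of $G'$ lies in a chain component $T$ of $G$, and*
$$\Sigma_{B|\mathrm{pa}_{G'}(B)}=\bigl(\Sigma_{T|\mathrm{pa}_G(T)}\bigr)_{B|S}\quad\text{for some }S\subset T\setminus B.$$

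(ii) *If $G$ is $\kappa$-conditioned, every arrow of $D$ that is undirected in $G$ has strength at most $(\kappa-1)/(\kappa+1)$.*

### 4.1 The Gain of One Round

Algorithm 1 turns a partition into targets by binary coding, as Hauser and Bühlmann (2014) do with a proper coloring. The partition now comes from a paving.

> **Algorithm 1.** One round of interventions.
>
> **Input:** $\Sigma$; a $\kappa$-conditioned essential graph $G$; $\eta\in(0,1]$.
>
> 1. For each chain component $T$, rescale $\Sigma_{T|\mathrm{pa}_G(T)}$ to a matrix $M$ with spectrum in $[1,\kappa]$.
> 2. Partition $T$ by applying Proposition 1 to the off-diagonal parts of $M/\kappa$ and $M^{-1}$. Number the classes $0,1,2,\dots$
> 3. For $j=1,\dots,\lceil\log(36/\eta^2)\rceil$, let $I_j$ contain the vertices, from all components, whose class number has $j$th binary digit 1.
>
> **Output:** the targets $I_j$.

**Proposition 3.** *Whichever representative of $G$ is the true DAG, the essential graph obtained after the interventions of Algorithm 1 is $\kappa'$-conditioned, where*

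$$
\sqrt{\kappa'}=\frac12\Bigl(\sqrt\kappa+\frac1{\sqrt\kappa}\Bigr)+\eta\sqrt\kappa .
$$

In the limit $\eta\to0$, a round thus replaces the parameter $\rho$ of (1) by $\rho^2$. We next show that no strategy with a bounded number of targets is faster, over any number of rounds.

### 4.2 A Matching Lower Bound

Our hard instances are complete DAGs, so only the causal order is unknown. As in the adversary argument of Eberhardt et al. (2005), we maintain a block of vertices that no target has separated. The adversary has a further freedom, which is irrelevant for full identifiability: it decides which of the other vertices precede the block. This choice determines the conditional covariance of the block.

**Definition 1.** Fix $\varepsilon>0$. A positive definite matrix $M$ is **$(0,m)$-hard** if it has order 2 and its correlation exceeds $\varepsilon$ in absolute value. For $r\ge1$, it is **$(r,m)$-hard** if the following holds. For every $j\in\{0,\dots,m\}$ and every coloring of its indices with at most $2^j$ colors, there are a monochromatic set $B$ and a set $S$ disjoint from $B$ such that $M_{B|S}$ is $(r-1,m-j)$-hard.

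**Lemma 2.** *Let $r\ge1$. If some $(r,m)$-hard matrix has order at most $p$ and condition number at most $\kappa$, then $m_r(p,\kappa,\varepsilon)>m$. This bound already holds for complete DAGs with one fixed covariance matrix.*

We need a family of matrices that reproduces itself under conditioning, whatever coloring is chosen. For $0<\gamma<1$, let

$$
K_d(\gamma):=\begin{pmatrix}\mathrm{Id}&\gamma H_d\\ \gamma H_d&\mathrm{Id}\end{pmatrix}.
$$

This matrix has order $2^{d+1}$ and eigenvalues $1\pm\gamma$. Since $\tau_1=(\kappa-1)/(\kappa+1)$, the condition number of $K_d(\tau_1)$ is $\kappa$.

**Proposition 4.** *Let $m\ge0$, let $k\ge0$ be even, and let $d\ge(m+1)2^k+k$. For every coloring of the indices of $K_d(\gamma)$ with at most $2^m$ colors, there are a monochromatic set $B$ and a set $S$ disjoint from $B$ such that*

$$
K_d(\gamma)_{B|S}\cong K_k\Bigl(\frac{\gamma^2}{2-\gamma^2}\Bigr).
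$$

By (1), $\tau_n^2/(2-\tau_n^2)=\tau_{2n}$. The adversary therefore loses exactly what Algorithm 1 gains, which gives our first main result.

**Theorem 2.** *Fix $r\ge1$, $\kappa>1$ and $\varepsilon>0$.*

(i) *If $\varepsilon>\tau_{2^r}$, then $m_r(p,\kappa,\varepsilon)$ is bounded independently of $p$.*

(ii) *If $\varepsilon<\tau_{2^r}$, then $m_r(p,\kappa,\varepsilon)\ge(1-o(1))\log^{(r)}p$ as $p\to\infty$.*

### 4.3 When Ignoring Weak Edges Saves Nothing

Proposition 4 needs exponentially more variables for each additional round. The next construction needs only a polylogarithmic factor more, at the price of replacing $\rho^2$ by $\rho^7$. It shows that conditioning can move any principal submatrix of a given matrix onto any subset of a fixed set of variables.

For $0<\rho<1$, let $\mathcal M(\rho)$ be the set of symmetric matrices with spectrum in

$$
\Bigl[\frac{1-\rho}{1+\rho},\ \frac{1+\rho}{1-\rho}\Bigr].
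$$

With $\rho$ as in (1), the positive multiples of these matrices are exactly the positive definite matrices with condition number at most $\kappa$.

**Proposition 5.** *There is an absolute constant $c_0\ge1$ with the following property. For every $0<\rho<1$ and every $M\in\mathcal M(\rho^7)$ of order $N$, there are a matrix $\Sigma\in\mathcal M(\rho)$ of order at most $c_0N\log^2(2N)$ and a set $U$ of $N$ of its indices such that the following holds. For every nonempty $B\subset U$ and every set $C$ of $|B|$ indices of $M$, some set $S$ disjoint from $U$ satisfies*

$$
\Sigma_{B|S}\cong M_{CC}.
$$

The adversary can now place the hard instance for the remaining rounds inside the largest color class of $U$.

**Theorem 3.** *There is an absolute constant $c$ such that, for all $p\ge2$, $r\ge1$, $\kappa>1$ and $0<\varepsilon<\tau_{2\cdot7^{r-1}}$,*

$$
m_r(p,\kappa,\varepsilon)\ \ge\ \log p-(r-1)(2\log\log p+c)-2 .
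$$

*The bound holds already for complete DAGs, for which $\omega=p$.*

For $r=1$ the thresholds of Theorems 2 and 3 coincide. At $\varepsilon=\tau_2$, the size of an optimal non-adaptive design thus jumps from $O(1)$ to $\log p-O(1)$. For a fixed resolution, the two theorems read as follows.

**Corollary 1.** *Fix $\kappa>1$ and $0<\varepsilon<\tau_1$, where $\varepsilon$ is not one of the numbers $\tau_{2^r}$. Let*

$$
r^*:=1+\left\lfloor\log\frac{\operatorname{arcosh}(1/\varepsilon)}{\ln(1/\rho)}\right\rfloor .
$$

*Then $m_r(p,\kappa,\varepsilon)$ is bounded in $p$ if and only if $r\ge r^*$. If $r\le r^*/3$, then $m_r(p,\kappa,\varepsilon)=(1+o(1))\log p$.*

For $\kappa\ge2$ and $\varepsilon\le1/4$, we have $r^*=\frac12\log\kappa+\log\log(1/\varepsilon)+O(1)$.

Finally, we take many disjoint cliques, as Hu et al. (2014) do for full identifiability. This extends both constructions to randomized strategies that face a DAG fixed in advance.

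**Corollary 2.** *Fix $r\ge1$, $\kappa>1$ and $0<\varepsilon<\tau_{2^r}$. For every $m$ there is a $p$ such that every randomized strategy with at most $r$ rounds and at most $m$ targets fails at resolution $\varepsilon$, with probability at least $0.99$, on some Gaussian causal model with $p$ vertices and condition number at most $\kappa$. If $\varepsilon<\tau_{2\cdot7^{r-1}}$, one can choose $p$ with $\log\log p\le(1+o(1))m$ as $m\to\infty$.*

### 4.4 Discussion

The edges that need to be oriented for full identifiability are known from the start, so one separating system handles all of them. The set of strong edges is not known from the start, even when $\Sigma$ is, because the strength of an edge depends on the causal order. This is why rounds matter for our goal.

The lower bounds do not depend on summarizing the data by an essential graph. The adversary ends with two models that have identical distributions under all experiments performed. In one of them, $X_a$ has no causal effect on $X_b$. In the other, it has an effect of size greater than $\varepsilon$, measured in standard deviations conditional on the common parents.

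Some questions remain open. We do not treat the boundary case $\varepsilon=\tau_{2^r}$. For $r\ge2$ and $\tau_{2\cdot7^{r-1}}\le\varepsilon<\tau_{2^r}$, we only locate the growth of $m_r$ between $\log^{(r)}p$ and $\log p$. We also make no claim about finite samples or about the running time of Algorithm 1. Regarding the latter, Ezeunala and Jiang (2026) have given a polynomial-time algorithm for Weaver's form of the Kadison–Singer problem.

## 5 Numerical Illustration

The table lists the thresholds $\tau_{2^r}$, computed from (1).

| | no experiment | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|---|
| $\kappa=9$ | 0.800 | 0.471 | 0.125 | 0.0078 | $3.1\cdot10^{-5}$ | $4.7\cdot10^{-10}$ |
| $\kappa=100$ | 0.980 | 0.925 | 0.746 | 0.386 | 0.081 | 0.0033 |

Take $\kappa=100$ and $\varepsilon=0.1$. With four rounds, a fixed number of experiments suffices for models of every size. With three rounds, no fixed number does. Since $\tau_{14}\approx0.120$, a deterministic strategy with two rounds needs $\log p-2\log\log p-O(1)$ experiments in the worst case, almost as many as for orienting every edge.

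## 6 Conclusion

We studied how far the bound of Hauser and Bühlmann can be improved by giving up the weak edges of a well-conditioned Gaussian model in the oracle case. With a number of experiments independent of the dimension, each round can square the parameter $\rho$, up to an arbitrarily small error, and no strategy does better. Apart from boundary values of the resolution, this determines the critical number of rounds exactly. With at most a third of that number, deterministic strategies asymptotically need as many experiments in the worst case as for full identifiability.

## Appendix A. Proofs

We begin with the upper bound.

**Proof of Lemma 1.** (i) The graphs $G$ and $G'$ have the same skeleton, and every arrow of $G$ is an arrow of $G'$. Hence $B$ lies in a chain component $T$ of $G$. A parent of $B$ in $G'$ is either a parent in $G$, or is joined to $B$ by an undirected edge of $G$. Therefore $\mathrm{pa}_{G'}(B)=\mathrm{pa}_G(T)\cup S$ with $S\subset T\setminus B$, and we may condition in stages.

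(ii) Let $a\to b$ be such an arrow, with $a,b$ in the chain component $T$. Then $\mathrm{pa}_D(b)\setminus\{a\}=\mathrm{pa}_G(T)\cup S$ for some $S\subset T\setminus\{a,b\}$. By (3), the strength $s$ of the arrow is the absolute correlation of a $2\times2$ matrix $W$ with eigenvalues $\lambda_1,\lambda_2\in[1,\kappa]$. Thus

$$
1-s^2=\frac{\det W}{W_{11}W_{22}}\ge\frac{4\lambda_1\lambda_2}{(\lambda_1+\lambda_2)^2}\ge\frac{4\kappa}{(\kappa+1)^2}.\qquad\square
$$

**Proof of Proposition 3.** Fix a chain component $T$ with rescaled matrix $M$, and put $A:=M/\kappa$ and $A':=M^{-1}$. Both matrices, and their diagonal parts, lie between $0$ and $\mathrm{Id}$. Their off-diagonal parts therefore have norm at most 1, so Proposition 1 applies.

As in the usual proof of the Kantorovich inequality, convexity gives $x/\kappa+1/x\le1+1/\kappa$ on $[1,\kappa]$. Hence

$$
A_{ii}+A'_{ii}\le1+1/\kappa\qquad\text{for all }i\in T. \tag{5}
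$$

Vertices in different classes are separated by a target. By Theorem 1(ii), each new chain component $B\subset T$ lies in a single class, so

$$
A_{BB}\preceq\operatorname{diag}(A_{ii}+\eta)_{i\in B},\qquad A'_{BB}\preceq\Lambda^2,\quad\text{where }\Lambda:=\operatorname{diag}\bigl(\sqrt{A'_{ii}+\eta}\bigr)_{i\in B}.
$$

By Lemma 1(i), the matrix attached to $B$ is a rescaling of $M_{B|S}$ for some $S$. Now (3), (5) and the inequality between arithmetic and geometric means give

$$
\mathrm{Id}\preceq\Lambda M_{B|S}\Lambda\preceq\kappa\operatorname{diag}\bigl((A_{ii}+\eta)(A'_{ii}+\eta)\bigr)_{i\in B}\preceq\kappa\Bigl(\frac{1+1/\kappa}2+\eta\Bigr)^2\mathrm{Id}=\kappa'\,\mathrm{Id}.\qquad\square
$$

**Proof of Theorem 2(i).** Define $u_0:=\sqrt\kappa$ and $u_{t+1}:=\frac12(u_t+1/u_t)+\eta u_t$. Run Algorithm 1 for $r$ rounds, using the bound $u_{t-1}^2$ in round $t$. By Proposition 3, the final graph is $u_r^2$-conditioned. By Lemma 1(ii), its undirected edges have strength at most $(u_r^2-1)/(u_r^2+1)$.

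For $\eta=0$, the recursion reads

$$
\frac{u_{t+1}-1}{u_{t+1}+1}=\Bigl(\frac{u_t-1}{u_t+1}\Bigr)^2 .
$$

In that case $(u_r-1)/(u_r+1)=\rho^{2^r}$, and so $(u_r^2-1)/(u_r^2+1)=\tau_{2^r}<\varepsilon$. By continuity, the inequality persists for some $\eta>0$ depending only on $r,\kappa,\varepsilon$. The strategy uses at most $r\lceil\log(36/\eta^2)\rceil$ targets. $\square$

For the lower bounds we use three properties of Definition 1. Each follows by induction on $r$.

- Hardness is invariant under $\cong$.
- An $(r,m)$-hard matrix is $(r,m')$-hard for $0\le m'\le m$.
- The $(r,m)$-hard matrices on a given index set form an open set. Indeed, for $r\ge1$ this set is a finite intersection of finite unions of preimages of open sets under the continuous maps $M\mapsto M_{B|S}$.

**Proof of Lemma 2.** We first make the instance faithful. Multiply the hard matrix by a constant so that its spectrum lies in $[1,\kappa]$. Then extend it to order $p$ by a direct sum with an identity matrix. As $r\ge1$, the result is still hard.

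This matrix lies in the closure of the open set of symmetric matrices with spectrum in $(1,\kappa)$. The hard matrices in that set therefore form a nonempty open set. A partial correlation vanishes only on the zero set of a nonzero polynomial, and there are finitely many partial correlations. We can thus choose a hard $\Sigma$ with $\operatorname{cond}(\Sigma)\le\kappa$ and no vanishing partial correlation. It is Markov and faithful to every complete DAG. We identify these DAGs with the orderings of $[p]$.

A *state* is a partition $(P,B,F)$ of $[p]$ together with fixed orderings of $P$ and $F$. An ordering *fits* the state if it lists $P$, then $B$ in any order, and then $F$.

Suppose that every target used so far either contains $B$ or is disjoint from it. We claim that all fitting orderings then give the same answers.

- In (2), the factors of the vertices outside $B$ do not depend on the order within $B$. The factors of the vertices in $B$ multiply to $f(x_B\mid x_P)$ or to $\prod_{i\in B}\tilde f_i(x_i)$. So the densities agree.
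- Each intervention deletes either all edges within $B$ or none, and the other edges have a fixed orientation. By Theorem 1(i), the essential graphs agree.

Fix a deterministic strategy with $r$ rounds, some possibly empty, and at most $m$ targets. Starting from $(\emptyset,[p],\emptyset)$, we maintain a state in which no target has split $B$, and in which $\Sigma_{B|P}$ is hard for the remaining numbers of rounds and targets.

By the claim, the strategy names the same $j$ targets in the next round for all fitting orderings. Color each vertex of $B$ by the set of these targets that contain it. Definition 1 supplies a monochromatic $B'\subset B$ and a set $S\subset B\setminus B'$. Append $S$ to $P$ and prepend $B\setminus(B'\cup S)$ to $F$, both in increasing order. The new state has block $B'$, and every ordering that fits it also fits the old state. Since $\Sigma_{B'|P\cup S}=(\Sigma_{B|P})_{B'|S}$, the invariant is preserved.

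After $r$ rounds, $B=\{a,b\}$ and $|\operatorname{corr}(X_a,X_b\mid X_P)|>\varepsilon$. The two fitting orderings are equivalent under all targets used. The edge between $a$ and $b$ is therefore undirected, although its strength exceeds $\varepsilon$. $\square$

The next proof uses the cube lemma of Hilbert and Szemerédi (see Graham et al., 1990), whose short argument we include, and the standard quadratic bent function (Rothaus, 1976).

**Proof of Proposition 4.** The indices of $K_d(\gamma)$ form a left and a right copy of $\mathbb F_2^d$. Let $A_0$ be a largest color class within the left copy, so that $|A_0|\ge2^{d-m}$.

*Step 1: a monochromatic affine subspace.* For $j=0,\dots,k+1$ we construct a subspace $V_j$ of dimension $j$ and a union $A_j\subset A_0$ of cosets of $V_j$, with

$$
|A_j|\ge2^{\,d+1-(m+1)2^j}.
$$

For $j=0$, take $V_0=\{0\}$. For $j\le k$, the assumption on $d$ gives $|A_j|\ge2^{k+1}\ge2|V_j|$. Hence

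$$
\sum_{h\notin V_j}|A_j\cap(A_j+h)|=|A_j|\bigl(|A_j|-|V_j|\bigr)\ge|A_j|^2/2 .
$$

For some $h\notin V_j$, the set $A_{j+1}:=A_j\cap(A_j+h)$ thus has at least $|A_j|^2/2^{d+1}$ elements, which is the required bound. It is a union of cosets of $V_{j+1}:=V_j+\{0,h\}$.

As $A_{k+1}$ is nonempty, $A_0$ contains a set

$$
B=\Bigl\{x_0+th_0+\sum_{i=1}^ku_ih_i:\ t\in\mathbb F_2,\ u\in\mathbb F_2^k\Bigr\}
$$

with $h_0,\dots,h_k$ linearly independent. We label its elements by the pairs $(t,u)$.

*Step 2: the conditioning set.* Let $q(w):=w_1w_2+w_3w_4+\dots+w_{k-1}w_k$. Then

$$
2^{-k}\sum_{w\in\mathbb F_2^k}(-1)^{q(w)+v\cdot w}=2^{-k/2}(-1)^{q(v)}. \tag{6}
$$

For $k=2$, this holds because the sum over $w_1$ forces $w_2=v_1$. The general case is a product of such sums.

For $z$ in the right copy, put $\sigma(z):=h_0\cdot z$ and $w(z):=(h_i\cdot z)_{i=1}^k$. If $z$ is uniform, then $(\sigma,w)$ is uniform on $\mathbb F_2\times\mathbb F_2^k$. Let

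$$
S:=\{z:\ \sigma(z)+q(w(z))=1\}.
$$

The variables in $S$ are uncorrelated and have variance 1. Write $\delta$ for the indicator of $(t,u)=(t',u')$. The entry of $K_d(\gamma)_{B|S}$ at $(t,u),(t',u')$ is then

$$
\delta-\gamma^2\,\mathbb E\Bigl[\frac{1-(-1)^{\sigma+q(w)}}2\,(-1)^{(t+t')\sigma+(u+u')\cdot w}\Bigr].
$$

By (6), this equals

$$
\Bigl(1-\frac{\gamma^2}2\Bigr)\delta+\frac{\gamma^2}2\,\mathbf 1[t\ne t']\;2^{-k/2}(-1)^{q(u+u')} .
$$

We have $q(u+u')=q(u)+q(u')+u\cdot Ju'$, where $J$ exchanges the coordinates $2i-1$ and $2i$ for every $i$. Multiply the variable $(t,u)$ by $(-1)^{q(u)}(1-\gamma^2/2)^{-1/2}$, and relabel $(1,u')$ as $(1,Ju')$. The matrix becomes $K_k(\gamma^2/(2-\gamma^2))$. $\square$

**Proof of Theorem 2(ii).** For $r=1$, Proposition 4 with $k=0$ shows that

$$
K_{m+1}(\tau_1),\text{ of order }2^{m+2},\text{ is }(1,m)\text{-hard whenever }\varepsilon<\tau_2. \tag{7}
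$$

Lemma 2 then gives $m_1(p,\kappa,\varepsilon)\ge\lfloor\log p\rfloor-1$.

Now let $r\ge2$. Given $m$, let $\mu$ be the even number in $\{m+1,m+2\}$. Define the even numbers

$$
d_0:=0,\qquad d_{t+1}:=\mu2^{d_t}+d_t .
$$

The matrix $K_0(\tau_{2^r})$ is $(0,m)$-hard because $\varepsilon<\tau_{2^r}$. By Proposition 4 and induction, $K_{d_t}(\tau_{2^{r-t}})$ is $(t,m)$-hard for $t=0,\dots,r$. For $t=r$, this matrix has condition number $\kappa$ and order $p_0=2^{d_r+1}$.

It remains to bound $p_0$. For $t\ge1$ we have $d_t\ge\mu$, and hence

$$
d_{t+1}+1\le(\mu+1)2^{d_t}\le2^{2d_t}.
$$

So the numbers $y_t:=4(d_t+1)$ satisfy $\log y_{t+1}\le y_t$ for $t\ge1$. Since $\log p_0\le y_r$ and $y_2\le4(\mu+1)2^\mu$, we obtain

$$
\log^{(r)}p_0\le\log y_2\le m+4+\log(m+3).
$$

For large $p$, put $L:=\log^{(r)}p$ and $m:=\lfloor L-\log(L+3)-4\rfloor$. Then $p_0\le p$, and Lemma 2 gives $m_r(p,\kappa,\varepsilon)>m$. $\square$

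For the second construction we parametrize covariance matrices by the Cayley transform

$$
\Phi(R):=(\mathrm{Id}+R)(\mathrm{Id}-R)^{-1}.
$$

It maps the symmetric matrices of norm at most $\rho$ onto $\mathcal M(\rho)$. The parametrization is borrowed from electrical network theory, where it relates scattering matrices to impedance matrices.

**Proof of Proposition 5.** *Step 1: a network whose switches are signs.* Take the graph of Proposition 2 and delete its isolated vertices. Let $\ell$ be its number of edges, and put $n:=2\ell$.

Give each vertex $v$ a block of coordinates, identified with $\mathbb F_2^{d(v)}$, where $2^{d(v)}$ is the least power of two that is at least $\deg(v)$. Assign distinct coordinates of this block to the edges at $v$. For $v\in L_1\cup L_3$, call the coordinate $0$ of its block the *terminal* of $v$. The terminal may also be assigned to an edge.

The blocks of one layer have at most $n$ coordinates in total. Add blocks of size one until there are exactly $n$, and identify the coordinates of each layer with $[n]$. Let $F_j$ be the direct sum of the Hadamard matrices of the blocks of layer $j$.

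For $j=1,2$, fix a permutation matrix $\Pi_j$ that sends, for every edge between $L_j$ and $L_{j+1}$, its coordinate in layer $j+1$ to its coordinate in layer $j$. For diagonal sign matrices $s_1,s_2,s_3$, put

$$
\Pi:=(F_1s_1F_1)\,\Pi_1\,(F_2s_2F_2)\,\Pi_2\,(F_3s_3F_3).
$$

By (4), we can choose $s_j$ so that $F_js_jF_j$ performs any prescribed translation in each block of layer $j$.

Given $B\subset L_1$ and $C\subset L_3$ of equal size, take vertex-disjoint paths between them. For each path $u-v-w$ with $u\in B$ and $w\in C$, prescribe three translations:

- at $w$, move the terminal to the coordinate of $vw$;
- at $v$, move the coordinate of $vw$ to that of $uv$;
- at $u$, move the coordinate of $uv$ to the terminal.

The paths are disjoint, so these prescriptions do not conflict. Use the zero translation in all other blocks. Then $\Pi$ is a permutation matrix that maps the terminals of $C$ onto the terminals of $B$.

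With the orthogonal matrices $O_1:=F_1$, $O_2:=F_1\Pi_1F_2$ and $O_3:=F_2\Pi_2F_3$, which do not depend on $B$ or $C$, we have

$$
\Pi=O_1s_1O_2s_2O_3s_3F_3. \tag{8}
$$

*Step 2: the covariance matrix.* Write $M=\Phi(R)$ with $\|R\|\le\rho^7$, and identify the indices of $M$ with $L_3$. Let $\tilde R$ be the $n\times n$ matrix that equals $R$ on the terminals of $L_3$ and vanishes elsewhere. Put

$$
R_3:=\rho^{-6}F_3\tilde RF_3,\qquad\alpha:=\frac{1+\rho^2}{1-\rho^2},\qquad\beta:=\frac{2\rho}{1-\rho^2}.
$$

Then $\|R_3\|\le\rho$ and $\alpha^2-\beta^2=1$.

Let $(Z_0,Y_1)$, $(Z_1,Y_2)$, $(Z_2,Y_3)$ and $Z_3$ be four independent centered Gaussian vectors, with all $Z_j$ and $Y_j$ in $\mathbb R^n$, such that

$$
\operatorname{Cov}\begin{pmatrix}Z_{j-1}\\Y_j\end{pmatrix}=\begin{pmatrix}\alpha\,\mathrm{Id}&\beta O_j\\ \beta O_j^{\mathsf T}&\alpha\,\mathrm{Id}\end{pmatrix},\qquad\operatorname{Cov}(Z_3)=\Phi(R_3).
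$$

The first matrix has the eigenvalues $\alpha\pm\beta=\bigl(\frac{1+\rho}{1-\rho}\bigr)^{\pm1}$. The joint covariance matrix of all these vectors therefore belongs to $\mathcal M(\rho)$.

Let $\Sigma$ be the covariance matrix of the $7n$ coordinates of

$$
Z_0\quad\text{and}\quad\frac{Y_j+Z_j}{\sqrt2},\ \frac{Y_j-Z_j}{\sqrt2}\qquad(j=1,2,3).
$$

This change of variables is orthogonal, so $\Sigma\in\mathcal M(\rho)$. Its order is $14\ell=O(N\log^2(2N))$. Let $U$ consist of the coordinates of $Z_0$ at the terminals of $L_1$, and identify $U$ with $L_1$.

*Step 3: conditioning sets the switches.* Given $B$ and $C$, choose the signs as in Step 1. Let $S$ consist of the coordinates of

$$
W_j:=(Y_j+s_jZ_j)/\sqrt2,\qquad j=1,2,3.
$$

Each of these coordinates is one of the variables of $\Sigma$, and none belongs to $U$. Define

$$
R_{j-1}:=\rho^2\,O_js_jR_js_jO_j^{\mathsf T}\qquad(j=3,2,1).
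$$

We claim that $\operatorname{Cov}(Z_j\mid W_{j+1},\dots,W_3)=\Phi(R_j)$ for $j=3,2,1,0$. For $j=3$ this is the definition of $Z_3$. Suppose it holds for some $j\ge1$. The pair $(Z_{j-1},Y_j)$ is independent of $(Z_j,W_{j+1},\dots,W_3)$. Hence

$$
\begin{aligned}
\operatorname{Cov}(Z_{j-1}\mid W_j,\dots,W_3)
&=\alpha\,\mathrm{Id}-\beta^2O_j\bigl(\alpha\,\mathrm{Id}+s_j\Phi(R_j)s_j\bigr)^{-1}O_j^{\mathsf T}\\
&=O_js_j\,\varphi(\Phi(R_j))\,s_jO_j^{\mathsf T},
\end{aligned}
$$

where $\varphi(y):=\alpha-\beta^2/(\alpha+y)=(\alpha y+1)/(\alpha+y)$. This function satisfies

$$
\frac{\varphi(y)-1}{\varphi(y)+1}=\frac{\alpha-1}{\alpha+1}\cdot\frac{y-1}{y+1}=\rho^2\,\frac{y-1}{y+1}.
$$

Thus $\varphi(\Phi(R_j))=\Phi(\rho^2R_j)$. Since $\Phi$ commutes with orthogonal conjugation, the claim follows for $j-1$.

By (8), $R_0=\Pi\tilde R\,\Pi^{\mathsf T}$, and so

$$
\operatorname{Cov}(Z_0\mid W_1,W_2,W_3)=\Pi\,\Phi(\tilde R)\,\Pi^{\mathsf T}.
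$$

On the terminals of $L_3$, the matrix $\Phi(\tilde R)$ equals $M$. As $\Pi$ maps the terminals of $C$ onto those of $B$, the matrix $\Sigma_{B|S}$ is a relabeling of $M_{CC}$. $\square$

**Proof of Theorem 3.** Fix $p$, and put $\lambda:=\lceil2c_0\log^2(2p)\rceil$ and $n_r:=2\cdot7^{r-1}$. We prove the following statement by induction on $r$, for all $\rho\in(0,1)$ and all $m\ge0$.

> $(*)$ If $\varepsilon<2\rho^{n_r}/(1+\rho^{2n_r})$ and $2^{m+2}\lambda^{r-1}\le p$, then $\mathcal M(\rho)$ contains an $(r,m)$-hard matrix of order at most $2^{m+2}\lambda^{r-1}$.

For $r=1$, take a suitable multiple of the matrix in (7).

Let $r\ge2$. Since $(\rho^7)^{n_{r-1}}=\rho^{n_r}$, the induction hypothesis applies to $\rho^7$. For each $k=0,\dots,m$, it gives an $(r-1,k)$-hard matrix $M_k\in\mathcal M(\rho^7)$ of order $N_k\le2^{k+2}\lambda^{r-2}$.

Put $N:=2^{m+3}\lambda^{r-2}$. Then $\sum_kN_k\le N\le p$. Let $M\in\mathcal M(\rho^7)$ be the direct sum of $M_0,\dots,M_m$ and an identity matrix, of total order $N$. Proposition 5 yields a set $U$ and a matrix $\Sigma\in\mathcal M(\rho)$ of order at most

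$$
c_0N\log^2(2N)\le N\lambda/2=2^{m+2}\lambda^{r-1}.
$$

Consider a coloring of the indices of $\Sigma$ with at most $2^j$ colors, where $j\le m$, and put $k:=m-j$. Some color occurs at least $N/2^j\ge N_k$ times in $U$. Choose a monochromatic $B\subset U$ of size $N_k$, and let $C$ be the index set of $M_k$. For a suitable $S$, we have $\Sigma_{B|S}\cong M_k$, which is $(r-1,m-j)$-hard. This proves $(*)$.

Now take $m:=\lfloor\log p-(r-1)\log\lambda\rfloor-2$. If $m\ge0$, then $(*)$ and Lemma 2 give

$$
m_r(p,\kappa,\varepsilon)\ge m+1>\log p-(r-1)\log\lambda-2 .
$$

If $m<0$, this inequality is trivial. Finally, $\log\lambda\le2\log\log p+c$ for an absolute constant $c$. $\square$

**Proof of Corollary 1.** By (1), $1/\tau_n=\cosh(n\ln(1/\rho))$. So $\tau_n$ is strictly decreasing in $n$, and $r^*$ is the least $r$ with $\tau_{2^r}<\varepsilon$. The first statement follows from Theorem 2.

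If $3r\le r^*$, then $2\cdot7^{r-1}\le2^{3r-2}<2^{r^*-1}$, and hence $\tau_{2\cdot7^{r-1}}>\varepsilon$. Theorem 3 and the upper bound $\lceil\log p\rceil$ give the second statement. $\square$

**Proof of Corollary 2.** By the proofs of Theorem 2(ii) and Lemma 2, there is an $(r,m)$-hard matrix with condition number at most $\kappa$ and no vanishing partial correlation. Let $p_0$ be its order and put $\theta:=1/p_0!$.

Let $\Sigma$ be the direct sum of $\nu:=5\theta^{-r}$ copies of this matrix. Let $D$ be the disjoint union of complete DAGs on the copies, with independent uniform orderings. Every such pair $(D,\Sigma)$ is a Gaussian causal model with $p=\nu p_0$ vertices. By averaging, it suffices to show that every deterministic strategy fails on this random model with probability at least $0.99$.

Run the adversary of Lemma 2 separately in each copy, on the restrictions of the targets to that copy. Call a copy *live* as long as its true ordering fits the adversary's state. After each round, reveal which copies are live, and reveal the full orderings of the others. By the claim in the proof of Lemma 2, this information determines all answers given to the strategy.

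The revealed information is an intersection of events that each concern a single copy. Conditionally on it, the orderings of the blocks of the live copies are therefore independent and uniform. In the next round, a live copy whose block shrinks from $B$ to $B'$ stays live with probability $|B'|!/|B|!\ge\theta$, independently of the other copies.

The number of live copies after $r$ rounds thus stochastically dominates a binomial variable with parameters $\nu$ and $\theta^r$. It is positive with probability at least $1-e^{-5}>0.99$. Every copy that is still live contains an undirected edge of strength greater than $\varepsilon$.

Suppose finally that $\varepsilon<\tau_{2\cdot7^{r-1}}$. For large $m$, we may apply $(*)$ with $4^m$ in place of $p$, so that $\lambda=O(m^2)$. This gives a hard matrix with $\log p_0\le m+O(r\log m)$. Since $p=5p_0(p_0!)^r$, we get $\log\log p\le(1+o(1))m$ for fixed $r$. $\square$
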